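\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{Eg}{Example}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Rem}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Term}{\mathrm{Term}}
\newcommand{\Nonb}{\mathrm{Nonb}}
\newcommand{\Excl}{\mathrm{Excl}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\lab}[1]{\mathsf{#1}}

\begin{document}
\title{Fuzzy Supervisory Control of Plant Ensembles: Universality and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fuzzy supervisor in the sense of Cao and Ying enables each controllable event to a degree. We let one such supervisor act, with full observation, on finitely many noninteracting copies of a clocked finite plant. Each copy treats an event as enabled when the degree reaches its own threshold, and all copies must be brought to a marked state. The ensembles that can be controlled form a class that is closed under deleting members and is decidable in time $2^{O(N)}$ for $N$ members. We prove that these are the only restrictions in two settings: guaranteed termination when no thresholds coincide, and nonblocking control of full cubic arrays of thresholds with at least two controllable events. For deterministic plants under mutual exclusion, the classes of such arrays are exactly the context-sensitive ones closed under subarrays. It follows that one cannot decide whether all ensembles of a given plant can be controlled. One controllable event suffices for this in the case of termination, and two in the case of nonblocking. For crisp supervisors, both questions are known to be decidable in exponential time.
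\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the theory of Ramadge and Wonham \cite{RW87}, a supervisor steers a discrete event system (DES) by switching controllable events on and off. Lin and Ying \cite{LY02} introduced fuzzy DES to describe plants that are known only imprecisely. Cao and Ying \cite{CY05} and Qiu \cite{Q05} then made the control itself graded, so that an event may be enabled to any degree between $0$ and $1$. Controllability theorems, supremal controllable sublanguages, and partial observation have all been treated in this setting \cite{CY05,CY06,SB08}.

These results closely parallel the crisp theory, and they raise the question of how much a degree adds to a switch. Cao and Ying suggest a way to approach it when they propose, at the end of \cite{CY05}, to control threshold languages. A degree is a family of crisp commands, one for each threshold, issued all at once. Its effect should therefore be clearest when many plants with different thresholds receive it together, as appliances receive a price. We call such a collection an ensemble.

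The crisp counterpart of this situation is population control, where every copy of a finite automaton receives the same command. Bertrand {\it et al.} \cite{BDGGG19} showed that it is EXPTIME-complete to decide whether populations of every size can be forced into a target state. Colcombet, Fijalkow, and Ohlmann \cite{CFO21} proved decidability of the almost-sure version, which amounts to nonblocking control. Gimbert, Mascle, and Totzke \cite{GMT} showed that this version is EXPTIME-complete too.

Our aim is to determine what a fuzzy supervisor can do in the same situation. We keep the plant crisp, let its copies move in synchronous periods, and give each copy one threshold per controllable event. The class of ensembles that can be controlled obeys two simple necessary conditions: it is closed under deleting members, and it is decidable in exponential time. Our main theorems say that these conditions are also sufficient for a class to arise from some finite plant. We prove this for termination when no thresholds coincide (Theorem \ref{Tterm}), and for nonblocking control of arrays with at least two controllable events (Theorem \ref{Tarray}). The latter theorem also gives an exact answer for deterministic plants under mutual exclusion. Both constructions are effective, so both population control problems become undecidable once commands are graded (Theorem \ref{Tund}).

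Some neighboring work should be set apart from ours. Scalable supervisors for similar agents \cite{LCL19} are crisp. Steering a parameterized family by one input is the subject of ensemble control \cite{LK09}, from which we borrow the name, but the systems there are continuous. In the undecidability theorem of Apt and Kozen \cite{AK86} and in protocols over ordered agents \cite{B26}, the components are not restricted to be identical and noninteracting. Ours are, and this is the main obstacle. No member can check that it has a neighbor, and the supervisor can always behave as if further members were present. We overcome the obstacle in two different ways in the two main theorems. The first uses an idea from lossy counter machines \cite{DFS98,M03}, namely that errors consume a finite resource. Our device for singling out one member is adapted from \cite[Example 3]{CFO21}.

Section II recalls fuzzy supervisors and the facts on machines that we need. Section III defines ensembles and proves the necessary conditions. Sections IV and V contain the two characterizations. Section VI derives the undecidability results, and Section VII concludes.

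\section{Preliminaries}
\subsection{Fuzzy Supervisors and Thresholds}
Let $\LL$ be the fuzzy language of a plant. A fuzzy supervisor $S$ in \cite{CY05} assigns a degree $S(s)(a)\in[0,1]$ to each event $a$ after each string $s$, with degree $1$ for uncontrollable events. The closed-loop language satisfies $\LL^S(\epsilon)=1$ and
$$\LL^S(sa)=\min\{\LL(sa),\,S(s)(a),\,\LL^S(s)\}.$$
Fix $\theta\in(0,1]$. By induction on length, $\{s:\LL^S(s)\geq\theta\}$ is the crisp closed-loop language of the plant $\{s:\LL(s)\geq\theta\}$ when $a$ is enabled after $s$ exactly if $S(s)(a)\geq\theta$. We shall use this reading of a degree, allowing the threshold to depend on the event.

\subsection{Machines}
Each nonhalting state of an alternating machine is existential or universal. We assume that each nonhalting configuration has two options, numbered $0$ and $1$, and that all computations halt. For space-bounded machines, a step counter ensures the latter. On an accepted input, the existential player has a strategy that always leads to an accepting state. On any other input, the universal player has a strategy that always leads to a rejecting state. We call these an {\it accepting} and a {\it rejecting} strategy.

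We use two classical results. For space bounds $s$ that are at least logarithmic, alternating space $O(s)$ equals deterministic time $2^{O(s)}$ \cite{CKS81}. Nondeterministic linear space gives exactly the context-sensitive languages \cite{K64}.

\section{Formalism for Ensembles}
In this section, we define the model, prove the necessary conditions, and introduce a convenient way to specify plants.

\begin{Def}
A {\it plant} with controllable events $a_1,\dots,a_d$ is a tuple $G=(Q,\delta,\Sigma,q_m)$, where $Q$ is a finite set of states, $\Sigma\subseteq Q$ is the set of initial states, $q_m\in Q$ is the marked state, and $\delta$ maps $Q\times\{0,1\}^d$ to nonempty subsets of $Q$. We require $\delta(q_m,b)=\{q_m\}$ for all $b$. The plant is {\it deterministic} if all values of $\delta$ are singletons.
\end{Def}

Here $\delta(q,b)$ is the set of possible states after one period in which exactly the events $a_h$ with $b_h=1$ are enabled. Nondeterminism represents uncontrollable behavior. A plant may change state in a period in which nothing is enabled, so it can count periods. In the plants that we construct, each state reacts to at most one controllable event, which preempts a clock tick as a forcible event does in \cite{BW94}.

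\begin{Def}
An {\it ensemble} over $\Sigma$ is a finite set $P\subseteq(0,1]^d$ of {\it members}, each with an initial state in $\Sigma$. A {\it command} is a vector $\gamma\in[0,1]^d$. Under $\gamma$, member $p$ reads the bit $b_h=1$ for $a_h$ if $\gamma_h\geq p_h$, and $b_h=0$ otherwise.
\end{Def}

A {\it configuration} is a map $x:P\to Q$. An {\it outcome} of a command at $x$ is obtained by moving each member $p$ to some state in $\delta(x(p),b)$, where $b$ is the vector that $p$ reads. The configuration in which all members are in $q_m$ is {\it complete}.

A {\it supervisor} for an ensemble maps each finite sequence of configurations to a command. It is {\it crisp} if it uses only the degrees $0$ and $1$. Its {\it runs} start in the initial configuration and proceed by outcomes of its commands.

\begin{Def}
A supervisor is {\it terminating} if all its infinite runs reach the complete configuration. It is {\it nonblocking} if each of its finite runs extends to one that does. The classes of ensembles that have such supervisors are denoted by $\Term(G)$ and $\Nonb(G)$.

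For deterministic $G$ and a set $C\subseteq Q$ of {\it critical} states, $\Excl(G,C)$ is the class of ensembles that some sequence of commands completes without ever having two members in $C$ at once.
\end{Def}

Clearly $\Term(G)\subseteq\Nonb(G)$, with equality for deterministic plants.

\begin{Eg}\label{Eecho}
Let $d=1$ and $Q=\{q_0,r_0,r_1,q_m,\bot\}$, with $\Sigma=\{q_0\}$ and $\bot$ absorbing. Put
\begin{align*}
\delta(q_0,0)&=\{q_0\}, & \delta(q_0,1)&=\{r_0,r_1\},\\
\delta(r_b,b)&=\{q_m\}, & \delta(r_b,1-b)&=\{\bot\}.
\end{align*}
Two members have no crisp nonblocking supervisor, because they leave $q_0$ together and may then need different bits. A fuzzy supervisor serves the members in increasing order of threshold. For member $p$ it issues the degree $p$, and then $p$ or $0$ according as the member has entered $r_1$ or $r_0$. Thus every ensemble belongs to $\Term(G)$.
\end{Eg}

Only the initial states and the vectors $\sgn(q-p)\in\{-,0,+\}^d$ for $p,q\in P$ affect control. We identify ensembles for which these data agree, and present an ensemble by a table of them. Throughout, $N=|P|$.

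An ensemble is {\it generic} if distinct members differ in every coordinate. For $d=1$ all ensembles are generic. An ensemble is an {\it array of side $n$} if $P=X_1\times\cdots\times X_d$ with $|X_h|=n$ for all $h$. We index its members by $\{1,\dots,n\}^d$ and may present it by the word of its initial states in lexicographic order. A {\it subensemble} is obtained by deleting members, and a {\it subarray} is a subensemble that is an array.

For a class $\K$ of ensembles, let $\K^\uparrow$ consist of the ensembles all of whose nonempty subensembles lie in $\K$. We call $\K$ {\it hereditary} if $\K=\K^\uparrow$. For classes of arrays, both notions refer to arrays and subarrays only.

\begin{Prop}\label{Pnec}
The classes $\Term(G)$, $\Nonb(G)$, and $\Excl(G,C)$ are hereditary. The first two are decidable in time $2^{O(N)}$, and the third in nondeterministic space $O(N)$.
\end{Prop}
\begin{IEEEproof}
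There are $|Q|^N$ configurations and at most $(N+1)^d$ commands with different effects. Termination is a reachability game on this graph, which gives the time bound. A terminating supervisor yields one for any subensemble: it simulates the missing members and fixes their choices arbitrarily.

Call a set $W$ of configurations {\it viable} if from each of its elements there is a path to the complete configuration along which every command used has all its outcomes in $W$. The configurations on the runs of a nonblocking supervisor form a viable set. Conversely, inside a viable set one obtains a nonblocking supervisor by always issuing the first command of a shortest such path. The largest viable set is found in time $2^{O(N)}$ by repeatedly deleting configurations that have no such path. The restriction of a viable set to a subensemble is viable, because every outcome on the subensemble extends to an outcome on the whole ensemble.

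For $\Excl(G,C)$, guess the commands one at a time and store only the current configuration. A sequence that works for an ensemble works for its subensembles.
\end{IEEEproof}

\begin{Rem}
Breaking ties between thresholds never harms the supervisor, since all earlier commands can still be imitated. So for $d\geq2$, heredity is not the only closure property on the family of all ensembles. This is why we treat generic ensembles and arrays separately.
\end{Rem}

We now group periods into larger steps. Let $\Lambda$ be a finite set of labels. Given numbers $0\leq l_h\leq u_h\leq1$, we say that member $p$ {\it sees} the sign vector $\sigma$, where $\sigma_h$ is $-$, $0$, or $+$ according as $p_h\leq l_h$, $l_h<p_h\leq u_h$, or $u_h<p_h$. A member that sees $\sigma=0$ is {\it selected}. A {\it step} consists of a label and of numbers $l_h,u_h$ that select at most one member. A step may select nobody.

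For each member $p$ there is a step in which every $q$ sees $\sgn(q-p)$. We say that such a step {\it points at} $p$. On an array, every step that selects $p$ points at $p$, since a product of sets is a singleton only if each factor is.

\begin{Def}
A {\it protocol} $\Pi$ is a finite nondeterministic automaton over $\Lambda\times\{-,0,+\}^d$, with one initial state for each element of $\Sigma$ and a set of accepting states. Each member runs a copy of $\Pi$ on the labels and sign vectors that it sees. A member {\it fails} if it has no transition.
\end{Def}

We turn $\Pi$ into a plant $G_\Pi$ with an absorbing failure state. Add a new label $\lab{stop}$, and divide time into frames of fixed length with the following parts.

1) For $|\Lambda|+1$ periods, each member records its bits for $a_1$. It fails unless exactly one bit is $1$. The position of that bit names the label.

2) For each $h$, the member records two bits for $a_h$. It reads $11$, $10$, $00$ as $\sigma_h=-,0,+$, respectively, and fails on $01$.

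3) A member with $\sigma=0$ picks a bit nondeterministically. In the next period it fails unless it reads that bit for $a_1$.

4) The member makes its transition in $\Pi$. On $\lab{stop}$, it enters $q_m$ if it is in an accepting state and fails otherwise.

If $\Pi$ is deterministic, we also define a deterministic plant $G'_\Pi$. In it, part 3) is replaced by one period that the members with $\sigma=0$ spend in critical states. Let $C$ be the set of these states.

\begin{Lem}\label{Lframe}
\

1) Any strategy for choosing steps and $\lab{stop}$ from the observed past can be carried out by a supervisor for $G_\Pi$. The same holds for $G'_\Pi$, with at most one member in $C$ at a time.

2) Under a nonblocking supervisor for $G_\Pi$, no member ever fails, and each frame before $\lab{stop}$ transmits a step. The same holds for a command sequence that witnesses membership in $\Excl(G'_\Pi,C)$.
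\end{Lem}
\begin{IEEEproof}
For 1), send the label with degrees $0$ and $1$, and send $u_h$ followed by $l_h$ for each $h$. In $G_\Pi$, then repeat the bit picked by the selected member, if there is one.

For 2), a failure makes completion impossible, so none occurs. If $p_1\leq q_1$, the word that $p$ records in part 1) is bitwise at least that of $q$. Both words contain exactly one $1$, so they are equal. Hence all members receive the same label. Since nobody reads $01$ in part 2), the signs come from numbers $l_h\leq u_h$.

Suppose that distinct members $p,q$ with $p_1\leq q_1$ both see $0$. In $G'_\Pi$ they enter $C$ together, which is excluded. In $G_\Pi$, member $p$ may pick $0$ while $q$ picks $1$. No degree delivers these two bits, so one of them would fail.
\end{IEEEproof}

We can therefore argue in terms of steps. All members see the same labels, so each can keep a copy of a finite control driven by the labels and fail on a label that is not allowed. A rule saying that a member {\it must be selected} means that this member fails otherwise.

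\section{Terminating Control of Generic Ensembles}
This section proves the converse of Proposition \ref{Pnec} for termination. We first choose a suitable machine model.

A {\it list machine} is an alternating machine whose tape has one cell for each member of a generic ensemble. The cells are ordered by first threshold, lie between two read-only endmarkers, and initially hold the initial states. The head starts on the left endmarker. Each transition reads, writes, and moves the head one position. A transition made on a member $p$ may also be a {\it comparison}, which writes $\sgn(q-p)$ on a reserved track of every cell $q$.

Every class of generic ensembles decidable in time $2^{O(N)}$ is accepted by a list machine. Indeed, by \cite{CKS81} it is accepted by an alternating machine with read-only input and workspace $O(N)$. The workspace fits on extra tracks, and an entry of the input table is obtained by marking two cells and making a comparison.

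Fix a list machine $M$ that accepts the empty ensemble. We design a protocol $\Pi$ that runs in rounds. In each round one member, the {\it leader}, opposes the supervisor. Only the leader can be finished in that round, so the supervisor gains nothing by choosing no leader.

Each member stores its initial state, a cell of $M$, and a sign vector giving its position relative to the head. It also has four flags: {\it done}, {\it leader}, {\it suspended}, and {\it candidate}. These are initially off. A member accepts when it is done, and it is {\it present} when it is neither done nor suspended. The common control holds the state of $M$ and records whether the head is on an endmarker. A member fails whenever it sees a nonzero sign vector with a zero entry. Thus, if nobody fails, a step that selects $p$ points at $p$.

A {\it consultation} consists of two steps. In the first, the leader, if there is one, picks a bit. The label of the second contains a bit, called the {\it answer}, and the leader fails unless this is the bit that it picked. The rules are as follows.

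P1) A round begins with $\lab{elect}$. The selected member, if there is one and it is not done, becomes the leader. All suspensions are lifted, and $M$ is initialized. That is, its state and all cells are reset, and the head is put on the left endmarker.

P2) Between transitions, the label $\lab{restart}$ is allowed. It initializes $M$ again but keeps the suspensions.

P3) In a nonhalting state, a transition begins with a consultation, followed by a label naming a transition $\tau$ from this state. If the state is universal, $\tau$ must be the option given by the answer. If the head is on an endmarker, $\tau$ must read that endmarker. Otherwise the member under the head fails unless $\tau$ reads its cell, and it rewrites the cell. If $\tau$ is a comparison, all members copy their stored positions to the reserved track.

P4) The head then moves. We describe a move to the right; the other direction is symmetric. The present members to the right of the head become candidates, and there is a consultation.
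\begin{itemize}
\item On answer $0$, all candidates are suspended and the head goes to the right endmarker.
\item On answer $1$, the supervisor may make any number of {\it cuts}. A cut is a step followed by a consultation. Answer $0$ keeps as candidates those that saw $\sigma_1=-$ at the step, and answer $1$ keeps the others. After the cuts comes $\lab{move}$ or $\lab{win}$.
\item At $\lab{move}$, every candidate must be selected. Members that were to the right of the head and now see $\sigma_1=-$ are suspended. Every member stores $\sigma$ as its new position.
\end{itemize}
Candidate flags are cleared once the head has moved.

P5) The label $\lab{win}$ is allowed where stated in P4), and also between transitions when the state of $M$ is accepting. Every candidate fails. The leader becomes done and ceases to be the leader. This is the only way to end a round.

\begin{Prop}\label{Pterm}
If $M$ accepts the class $\K$, then the generic ensembles in $\Term(G_\Pi)$ are exactly those in $\K^\uparrow$.
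\end{Prop}
\begin{IEEEproof}
Suppose that $A\in\K^\uparrow$. In each round the supervisor elects a member that is not yet done. It follows an accepting strategy of $M$ on the subensemble of present members, and restarts whenever that subensemble shrinks.

After the initial answer $1$ in P4), it proceeds as follows. If there is no candidate, it issues $\lab{win}$. While there are at least two, it makes a cut that points at the second candidate from the left. Both parts of such a cut are nonempty, so after finitely many cuts exactly one candidate remains. It then issues $\lab{move}$, pointing at that candidate.

A head move that suspends no present member is a correct move of $M$ on the present members. Hence the simulation is exact between restarts, and no member fails. Each attempt ends after finitely many steps, with a restart or with $\lab{win}$, because $M$ halts and the strategy is accepting. There are at most $N$ restarts in a round. So every round ends and makes one more member done. After $N$ rounds the supervisor issues $\lab{stop}$.

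Conversely, let $A$ be rejected by $M$, and suppose that it has a terminating supervisor. This supervisor is nonblocking, so Lemma \ref{Lframe} applies. Follow any run up to the first round that has a leader. Such a round exists, since otherwise no member becomes done. At its start all members are present.

Let the leader choose as follows. At universal states it follows a rejecting strategy on $A$, begun afresh after each restart. In the first consultation of P4), it answers $1$ exactly when there is a candidate. At each cut it keeps the part that contains the true neighbor of the head.

We claim that no member is ever suspended in this round and that $M$ is simulated exactly on $A$. The head is sent to an endmarker only when it has no neighboring member in that direction. In every other case the true neighbor remains a candidate. A step $\lab{move}$ must therefore select it, and hence points at it. The new positions are then correct, and no member lies between the old and new head. This proves the claim by induction.

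Consequently $M$ never enters an accepting state, and $\lab{win}$ during a move would make the true neighbor fail. The round never ends and no member becomes done. This contradicts termination. Thus every generic ensemble in $\Term(G_\Pi)$ lies in $\K$, and by heredity it lies in $\K^\uparrow$.
\end{IEEEproof}

\begin{Thm}\label{Tterm}
Let $d\geq1$, and let $\K$ be a class of generic ensembles over $\Sigma$. There is a plant $G$ with $d$ controllable events such that $\K$ is the class of generic ensembles in $\Term(G)$ if and only if $\K$ is hereditary and decidable in time $2^{O(N)}$.
\end{Thm}
\begin{IEEEproof}
Necessity is Proposition \ref{Pnec}. For sufficiency, apply Proposition \ref{Pterm} to a list machine for $\K=\K^\uparrow$.
\end{IEEEproof}

\begin{Rem}
For $d=2$ and one initial state, generic ensembles are permutations. The theorem then realizes every pattern-closed class of permutations that is decidable in time $2^{O(N)}$. For $d=1$, hereditary classes are regular languages by Higman's lemma. The interest of that case is that $G_\Pi$ is computed from $M$, which we use in Section VI.
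\end{Rem}

\section{Nonblocking Control of Arrays}
The preceding construction relies on a leader that can prolong a round forever. That is no obstacle to a nonblocking supervisor, and a deterministic plant has no choices to make at all. We need a different idea.

We shall oblige the supervisor to go through all subarrays, and to lay down for each of them marks that link consecutive coordinates. It may act as if there were further members. It must nevertheless come to the subarray that consists of exactly the true members, and on that subarray the links are correct.

Throughout this section $d\geq2$, and axes are numbered modulo $d$. An {\it array machine} is an alternating machine that works in place on an array of side $n$, starting at $(n,\dots,n)$. It can see on which faces of the array the scanned cell lies. A transition reads, writes, and either stays or moves one position along an axis, without leaving the array.

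Such a machine can traverse the cells in lexicographic order in both directions, so it simulates a linear-space machine. Array machines therefore accept every class of nonempty arrays decidable in time $2^{O(N)}$. Those without universal states accept every context-sensitive class.

\begin{Def}
A {\it staircase} is a sequence of members $p^0,\dots,p^m$ in which $p^t$ arises from $p^{t-1}$ by increasing coordinate $t$ modulo $d$, by any positive amount. The {\it type} of $p^t$ is $t$ modulo $d$. The members of type $0$ are its {\it corners}.
\end{Def}

Every coordinate increases once in $d$ consecutive moves, so:
\begin{quote}
$(*)$ Two members of the same type on a staircase differ in every coordinate.
\end{quote}
If $m=(k-1)d$, the coordinates of the $k$ corners define a subarray of side $k$, which we say the staircase {\it spans}.

Fix an array machine $M$. Our protocol $\Pi$ has labels $\lab{push}_h$ and $\lab{pop}_h$ for each $h$. It also has a label $\lab{root}$, which counts as a $\lab{push}_0$ in all rules, and labels for tests. A member {\it holds mark $h$} from a $\lab{push}_h$ that selects it until the next $\lab{pop}_h$ that selects it. It is {\it on the $h$-line} of a step if its sign vector vanishes outside axis $h$. Let $e_h$ be the sign vector with $+$ on axis $h$ and $0$ elsewhere.

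A member accepts if it has not failed and the following conditions hold. Each can be checked with finite memory.

R1) It has been selected by some $\lab{root}$ and later by a $\lab{pop}_0$, with no other $\lab{root}$ in between.

R2) Between any $\lab{push}_{h-1}$ and any later $\lab{pop}_{h-1}$ at both of which it sees $e_h$, it is selected by a $\lab{push}_h$ and later by a $\lab{pop}_h$.

R3) The first label is $\lab{root}$, and every $\lab{push}_0$ is immediately followed by a finished test.

A {\it test} is defined as follows. At the $\lab{push}_0$, every member resets its cell to its initial state, $M$ enters its initial state, and the selected member becomes the {\it head}. A member regards itself as lying on the upper face of axis $h$ if it sees $\sigma_h=0$ at this step. It regards itself as lying on the lower face if it saw $\sigma_h=0$ at the latest $\lab{root}$. Each transition of $M$ then takes the following steps.

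T1) The head must be selected. If the state of $M$ is universal, the head picks a bit.

T2) The next label names a transition $\tau$ from the current state. The head fails unless $\tau$ reads its cell and its faces and, in a universal state, is the option that it picked. It rewrites its cell. If $\tau$ stays, the transition is over. If $\tau$ moves along axis $\ell$, every member that holds mark $0$ and saw $\sigma_\ell=0$ in T1) must be selected at this step.

T3) A move takes $d$ further steps. For an increasing move they are indexed by $h=1,\dots,d$. At step $h$, every member that holds mark $h$ and was on the $h$-line of the preceding step must be selected. For a decreasing move they are indexed by $h=d,\dots,1$, and the same rule applies with mark $h-1$ in place of mark $h$.

After these steps, a member is the new head if it was on the $\ell$-line in T1) and saw $\sigma_\ell=0$ at the last step of T3). The test is finished when $M$ accepts. If $M$ rejects, all members fail. No push or pop is allowed during a test.

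\begin{Lem}\label{Ltest}
Let the staircase $p^0,\dots,p^m$ span a subarray $B$. Suppose that a test starts with a $\lab{push}_0$ selecting $p^m$, that the latest $\lab{root}$ selected $p^0$, and that each $p^t$ holds the mark of its type.

1) As long as no member fails, the test simulates $M$ on $B$ exactly, with the head choosing at universal states.

2) If no other marks are held and $M$ accepts $B$, the supervisor can finish the test without failure, whatever the head chooses.
\end{Lem}
\begin{IEEEproof}
Recall that on an array a step points at the member that it selects. So the faces of $B$ are recorded correctly, and $p^m$ is initially the only head.

Assume that there is exactly one head and that the configuration of $M$ on $B$ is correct. Then T1) points at the head, and T2) names a valid transition. Suppose that it moves along axis $\ell$. Some corner $p^{jd}$ has the same $\ell$th coordinate as the head, so T2) must select this corner.

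Consecutive members $p^{t-1},p^t$ agree outside axis $t$. The steps of T3) must therefore select, in turn, the next $d$ members of the staircase or the previous $d$. These exist because $M$ does not leave $B$. The last one is the corner $p^{(j+1)d}$ or $p^{(j-1)d}$. The new head takes its $\ell$th coordinate from that corner and its other coordinates from the old head. It is thus unique, and it is the correct neighbor in $B$. This proves 1).

For 2), the supervisor follows an accepting strategy and points at the members just listed. We must check that no other member has to be selected. In T2), two such members would have the same type and the same $\ell$th coordinate. In T3), they would have the same type and agree in $d-1\geq1$ coordinates. Both cases contradict $(*)$.
\end{IEEEproof}

The next lemma shows that the supervisor cannot avoid a correct test of the whole array.

\begin{Lem}\label{Lforce}
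Suppose that all members of an array $A$ of side $n\geq1$ accept after some sequence of steps. Then one of the tests in this sequence satisfies the hypotheses of Lemma \ref{Ltest} with $B=A$.
\end{Lem}
\begin{IEEEproof}
Let $p^0,\dots,p^m$ be the staircase from $(1,\dots,1)$ to $(n,\dots,n)$ in which all increases equal $1$. It spans $A$. We find times
$$s_0<s_1<\cdots<s_m<r_m<\cdots<r_1<r_0$$
such that $p^t$ is selected by $\lab{push}_t$ at time $s_t$, and $r_t$ is the first later time at which it is selected by $\lab{pop}_t$.

Condition R1) for $p^0$ gives $s_0$ and $r_0$, with $\lab{root}$ at time $s_0$ and no further $\lab{root}$ before $r_0$. Suppose that $s_{t-1}$ and $r_{t-1}$ have been found. Both steps point at $p^{t-1}$, so $p^t$ sees $e_t$ at both. Condition R2) for $p^t$ gives $s_t<r_t$ strictly between them.

Just after time $s_m$, every $p^t$ holds the mark of its type, and the latest $\lab{root}$ is the one at time $s_0$. Since $p^m$ has type $0$, a test starts there by R3).
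\end{IEEEproof}

\begin{Prop}\label{Parray}
Let $M$ accept the class $\K$ of arrays. Then $\K^\uparrow$ is the class of arrays in $\Nonb(G_\Pi)$, and also the class of arrays in $\Term(G_\Pi)$. If $M$ has no universal states, then $\Pi$ is deterministic and $\K^\uparrow$ is the class of arrays in $\Excl(G'_\Pi,C)$.
\end{Prop}
\begin{IEEEproof}
Let $A\in\K^\uparrow$. For each member in turn, the supervisor traverses depth first the finite tree of all staircases that begin at this member. When it appends a member of type $h$, it points at that member with $\lab{push}_h$, using $\lab{root}$ for the first one. When it removes the member, it points at it with $\lab{pop}_h$. The marks held are then always exactly those of the current staircase. After each $\lab{push}_0$, the supervisor finishes the test by Lemma \ref{Ltest}. So R1) and R3) hold.

To check R2), suppose that $q$ sees $e_h$ when $p$ is appended with type $h-1$. Then $q$ can be appended after $p$, so it is pushed and popped with type $h$ before $p$ is removed. Any other member of type $h-1$ that is removed in the meantime lies on a common staircase with $p$. By $(*)$ it differs from $p$ in every coordinate. Since $d\geq2$, member $q$ does not see $e_h$ at that removal. This proves R2).

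The supervisor now issues $\lab{stop}$. By Lemma \ref{Lframe}, $A$ belongs to each of the classes in the statement.

Conversely, let a nonempty array $A$ have a nonblocking supervisor for $G_\Pi$. Take one of its runs that reaches the complete configuration, and cut it off at the start of the test given by Lemma \ref{Lforce}. If $M$ rejects $A$, continue the run with the head following a rejecting strategy. By Lemma \ref{Ltest}, some member fails, at the latest when $M$ halts. An early $\lab{stop}$ also causes failure, by R3). This contradicts Lemma \ref{Lframe}, so $A\in\K$.

If $M$ has no universal states and $A\in\Excl(G'_\Pi,C)$, the test given by Lemma \ref{Lforce} is an accepting computation on $A$. So again $A\in\K$. In both cases Proposition \ref{Pnec} extends the conclusion to all nonempty subarrays.
\end{IEEEproof}

\begin{Thm}\label{Tarray}
Let $d\geq2$, and let $\K$ be a class of $d$-dimensional arrays over $\Sigma$.

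1) There is a plant $G$ such that $\K$ is the class of arrays in $\Nonb(G)$ if and only if $\K$ is hereditary and decidable in time $2^{O(N)}$. The same holds with $\Term(G)$ in place of $\Nonb(G)$.

2) There are a deterministic plant $G$ and a set $C$ of critical states such that $\K$ is the class of arrays in $\Excl(G,C)$ if and only if $\K$ is hereditary and context-sensitive.
\end{Thm}
\begin{IEEEproof}
Necessity is Proposition \ref{Pnec}. For sufficiency, apply Proposition \ref{Parray} to an array machine for $\K$, chosen without universal states in case 2).
\end{IEEEproof}

\begin{Eg}
Let $d=2$ and $\Sigma=\{-1,0,1\}$, and let $\K$ consist of the square matrices with determinant $-1$, $0$, or $1$. Expanding the determinant takes space $O(n\log n)$, so $\K$ is context-sensitive. The class $\K^\uparrow$ consists of the totally unimodular square matrices. Hence there is one finite deterministic plant whose arrays can be completed under mutual exclusion exactly when their matrix of initial states is totally unimodular. For a crisp supervisor, by contrast, only the number of members in each initial state can matter.
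\end{Eg}

\section{Control of All Ensembles}
We return to the population control question: given a plant, can every ensemble be controlled?

With crisp supervisors and one initial state, the version for termination is the problem of \cite{BDGGG19}. The version for nonblocking is that of \cite{CFO21,GMT}. Indeed, give all transitions positive probabilities. A supervisor that reaches the complete configuration almost surely is nonblocking, and the shortest-path supervisor in the proof of Proposition \ref{Pnec} reaches it almost surely. Both crisp problems are thus decidable in exponential time.

\begin{Thm}\label{Tund}
For fuzzy supervisors, each of the following problems is $\Pi^0_1$-complete, and hence undecidable, for every fixed $d$ in the stated range.

1) For $d\geq1$: given a plant with one initial state, does every ensemble have a terminating supervisor?

2) For $d\geq2$: given a plant with one initial state, does every ensemble have a nonblocking supervisor?

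3) For $d\geq2$: given a deterministic plant with two initial states, can every ensemble be completed by a sequence of commands? No mutual exclusion is imposed here.
\end{Thm}
\begin{IEEEproof}
Each question is decidable for a single ensemble, and ensembles can be enumerated. So the problems lie in $\Pi^0_1$.

Let $Z$ be a Turing machine started on a blank tape. From $Z$ we can compute a deterministic list machine that accepts $n$ members if and only if $Z$ does not halt within $n$ steps. We can likewise compute a deterministic array machine that accepts side $n$ under the same condition.

For $d=1$ every ensemble is generic, so Proposition \ref{Pterm} reduces nonhalting to 1). For $d\geq2$ every ensemble is a subensemble of an array. Propositions \ref{Pnec} and \ref{Parray} then reduce nonhalting to both 1) and 2).

For 3), take the deterministic plant $G'_\Pi$ for this array machine and disregard $C$. Give each member a permanent color, $0$ or $1$, determined by its initial state. Add a color to every label in $\Lambda$, and let a member that sees $\sigma=0$ fail unless it has the color in the label.

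Suppose that $Z$ does not halt. The strategy in Proposition \ref{Parray} selects at most one member at a time and can name its color. So it completes every array under every coloring, and hence every ensemble can be completed.

Suppose that $Z$ halts within $n$ steps. Consider the {\it checkerboard} of side $n$, in which the color of a member is the parity of the sum of its indices. The members that see $0$ in a frame form a product of intervals. If there are at least two of them, both colors occur and one member fails. A completing sequence would therefore transmit steps that all members accept. By Lemmas \ref{Ltest} and \ref{Lforce}, the array machine would accept side $n$, which it does not.
\end{IEEEproof}

In particular, for none of these problems is there a computable bound on the size of a smallest ensemble that cannot be controlled.

The last construction also has a consequence outside control theory. A graph is {\it automatic} if its vertices form a regular language and a finite automaton, reading two words in parallel, recognizes its edges. The existence of an infinite clique in such a graph is decidable; see \cite{BGLZ22}. The colorability problem for these graphs, studied in \cite{BFM23}, has recently been shown to be undecidable \cite{Col27}. The following statement is closely related, and we claim no priority for it over that work.

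\begin{Coro}
It is undecidable whether an automatic graph has cliques of every finite size.
\end{Coro}
\begin{IEEEproof}
Use the plant from part 3) of Theorem \ref{Tund} with $d=2$. A command sequence gives row $i$ a word $u_i$ of bits for $a_1$, and column $j$ a word $v_j$ of bits for $a_2$. The families that arise are exactly those of a common length with $u_1\geq u_2\geq\cdots$ and $v_1\geq v_2\geq\cdots$ bitwise.

Take as vertices the quadruples $z=(u,u',v,v')$ of bit words of equal length. Write $z\to\bar z$ if the rows $u,u',\bar u,\bar u'$ and the columns $v,v',\bar v,\bar v'$ form such a family and complete the checkerboard of side $4$. Join two distinct vertices if they are related in either direction. This graph is automatic.

The relation $\to$ is contained in the bitwise order. So a clique of size $k\geq2$ can be listed with all arrows pointing forward, and its rows and columns complete the checkerboard of side $2k$. Conversely, a sequence that completes this checkerboard gives $k$ pairwise related vertices. They are distinct: by R1), each member is selected alone at some time, so different rows receive different words. Thus cliques of every size exist if and only if $Z$ does not halt.
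\end{IEEEproof}

\section{Conclusion}
We have studied the graded commands of Cao and Ying as signals broadcast to clocked plants with different thresholds. For termination of generic ensembles, and for nonblocking control of arrays with at least two controllable events, heredity and exponential time describe exactly the classes that finite plants define. For arrays of deterministic plants under mutual exclusion, context-sensitivity takes the place of exponential time. In this setting a degree adds a great deal to a switch: two problems that are decidable in exponential time for crisp supervisors become undecidable, although the plant itself remains crisp.

Our results do not cover nonblocking control with a single controllable event. Nor do they characterize the classes obtained when arbitrary ties between thresholds are allowed. It would be useful to find structural conditions on the plant under which control of all ensembles with several graded events is decidable.

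\end{document}
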